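# Instance-Optimal Weighting for Learning Individualized Treatment Rules for a Target Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized treatment rule (ITR) is often learned within a restricted class from a source population and then applied to a different target population. Overlap weights are recommended when the class contains the optimal rule, and importance weights when it does not. The degree of misspecification is unknown in practice, and the best attainable compromise has not been identified. We identify it for arbitrary covariate shift, propensity score and rule class of finite VC dimension $v$. An explicit modulus describes how the attainable target regret depends on the misspecification and on the distribution of effect sizes. One learner, which chooses weights separately for each pair of rules, matches on every instance an oracle that is told both. The price is a constant factor in regret, a factor $3/2$ in misspecification, and a factor in sample size that is of order $v\log n$ under a mild moment condition. The factor $v$ cannot be avoided. As consequences, we obtain the minimax rate, up to a logarithm, for linear rules under weak overlap at every level of misspecification, and we show that tuning over covariate-based weights can be polynomially worse than the proposed learner.

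## 1 Introduction

An individualized treatment rule assigns treatment according to a subject's characteristics. The search for a good rule is usually confined to a simple class, such as linear rules or small trees, and is often carried out by maximizing a weighted estimate of the value (Zhao et al., 2012). When the rule is intended for a population other than the one studied, the choice of weights becomes the central question.

Importance weights estimate the target value without bias, but their variance can be infinite. Kallus (2021) observed that if the class contains the unrestricted optimal rule, all positive weights have the same population maximizer. He therefore advocated the stable overlap weights of Li et al. (2018). Li, Li and Luedtke (2020) showed that this choice can still be poor for some effect functions. Chen, Huling, Chen and Yu (2021) asked for a data-driven compromise when the class may be misspecified. They constructed kernel balancing weights with a tuning parameter and proved that these converge to overlap weights when the parameter is zero and to importance weights otherwise. Their tuning is heuristic, and regret is not analyzed. Two questions remain. How small can the target regret be at a given level of misspecification? Can this be achieved without knowing the level?

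Existing regret theory does not answer them. Kitagawa and Tetenov (2018) and Athey and Wager (2021) work in the regime where values are estimable at the root-$n$ rate. Pessimism and clipping handle weak overlap (Jin et al., 2022; Liu et al., 2026), but do not exploit near-correct specification. Fast rates without correct specification are known under strict overlap or an error-bound condition (Sawarni et al., 2025; Girard et al., 2025). Hanneke and Kpotufe (2024) and Chen and Feng (2026) convert excess risk in a source or mixture population into target excess risk, without optimizing over covariate-dependent weights. Gogolashvili et al. (2023) study when importance weighting is needed in kernel regression.

To see the difficulty, suppose that the class has two rules, which disagree on a well-sampled group and on an unsampled group. If the class is correctly specified, a visible effect in the first group settles which rule is right, including for the second group. If the misspecification may reach half the value at stake in the first group, that group can look neutral whichever rule is better. The whole value at stake in the second group is then at risk. A small misspecification can thus cause a large regret, depending on effect sizes that the analyst does not know.

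In this paper we answer both questions. Our benchmark is an oracle that knows the level of misspecification and the distribution of effect sizes in each stratum of the importance weights. We construct a learner that knows neither and competes with this oracle on every instance (Corollary 1). No positivity, smoothness or margin condition is required.

Several ingredients have precedents. Competing with an oracle that knows the truth up to rearrangement follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Moduli of continuity go back to Donoho and Liu (1991), and Ma et al. (2021) characterize the minimax error of evaluating a single policy. Rule-dependent weights appear in Kallus (2018), variance penalties in Swaminathan and Joachims (2015), and estimation by antisymmetric pairwise comparisons in Baraud et al. (2017). Our proofs use offset symmetrization (Liang et al., 2015) and randomization at fine scales (as in Ben-David and Urner, 2014). What is new is the modulus that accounts for misspecification, and a comparison statistic that attains it adaptively.

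## 2 Preliminaries

We observe $n$ independent copies of $O=(X,A,Y)$ from the source population. The covariate $X$ lies in a Borel set $\mathcal X\subset\mathbb R^p$, with law $P$ in the source and $Q$ in the target. The treatment $A\in\{0,1\}$ has propensity score $\pi(x)$. Write $\mu_a(x)=\mathbb E\{Y(a)\mid X=x\}$ and $\tau=\mu_1-\mu_0$.

**Assumption 1.** $Y=Y(A)$, treatment is unconfounded given $X$, and $\mu_0,\mu_1$ are the same in both populations.

**Assumption 2.** $|Y(a)|\le1$ and $|\tau|\le1$.

**Assumption 3.** $Q$ has no atoms, and $P\ll Q$.

The last requirement only discards source subjects of a kind that never occurs in the target. The target may contain regions with no source data, and $\pi$ may equal 0 or 1. We call $(P,Q,\pi)$ the *design* and treat it as known until Section 3.4. An *instance* is a choice of the conditional laws of the outcomes.

The rule class $\mathcal D\subset\{0,1\}^{\mathcal X}$ has VC dimension at most $v\ge1$, and suprema over it are assumed measurable. The target value is $\mathcal V(d)=\int(\mu_0+d\tau)\,dQ$. Put
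$$\ell(d)=\int(\tau^+-d\tau)\,dQ,\qquad \varepsilon=\inf_{d\in\mathcal D}\ell(d),\qquad \operatorname{Reg}(d)=\ell(d)-\varepsilon .$$
Here $\ell(d)$ is the loss against the unrestricted optimum, and $\operatorname{Reg}(d)$ is the regret against the best rule in the class. An instance has *misspecification at most $e$* if $\ell(d)\le e$ for some $d\in\mathcal D$.

Let $\Omega(dx)=\pi(x)\{1-\pi(x)\}P(dx)$ and $r=(d\Omega/dQ)^{-1}\in(0,\infty]$. The unnormalized overlap weight is $|a-\pi(x)|$, and the importance weight is $w^*(a,x)=r(x)|a-\pi(x)|$. So $r$ is the ratio of the two.

Fix a partition into strata $\mathcal X_0,\dots,\mathcal X_K$ and finite numbers $r_j$ such that
$$\Omega(\mathcal X_0)\le 1/n,\qquad r_j/20\le r\le r_j\ \text{ on }\mathcal X_j\quad(1\le j\le K).\tag{1}$$
Such a partition always exists. Choose $r_*>0$ with $\Omega(r\le r_*)\le1/(2n)$, let $\mathcal X_0=\{r\le r_*\}\cup\{r>2n\}$, and split the remaining values of $r$ dyadically. If $\int r^{-c}d\Omega<\infty$ for some $c>0$, Markov's inequality allows $K=O(\log n)$. Any refinement also satisfies (1).

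Define $Z=(2A-1)w^*(A,X)Y$ outside $\mathcal X_0$, and $Z=0$ on $\mathcal X_0$. For $j\ge1$ and $F\subset\mathcal X_j$, conditioning on $X$ gives
$$|Z|\le r_j\text{ on }\mathcal X_j,\qquad \mathbb E(Z1_F)=\int_F\tau\,dQ,\qquad \mathbb E(Z^21_F)\le r_jQ(F).\tag{2}$$

## 3 Method

### 3.1 The benchmark: an oracle that knows the misspecification and the effect sizes

The *profile* of an instance is the list of distributions of $|\tau|$ under $Q$, one for each stratum. Let $\mathcal C(\tau,e)$ consist of all instances with the same profile as $\tau$ and misspecification at most $e$. The oracle regret with $m$ observations is
$$\mathcal R_m(\tau,e)=\inf_{\tilde d}\ \sup_{\mathcal C(\tau,e)}\mathbb E\operatorname{Reg}(\tilde d).$$
The learner $\tilde d$ may depend on the profile and on $e$. It may randomize and may return rules outside $\mathcal D$. The profile reveals every margin condition that holds in the target or in any stratum, as well as the strata in which treatment matters.

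For two rules $d,d'$ with disagreement set $E=\{d\ne d'\}$, let
$$q_j=Q(E\cap\mathcal X_j),\qquad B_j=\int_{E\cap\mathcal X_j}|\tau|\,dQ,\qquad I(u)=\sum_{j=1}^K\frac{u_j^2}{r_jq_j},$$
where $u=(u_0,\dots,u_K)$ and $0/0=0$. Thus $B_j$ is the value at stake in stratum $j$, and $I(u)$ measures the information per observation about value differences of size $u$. Define
$$\omega_N(d,e)=\sup\Big\{\|u\|_1:\ d'\in\mathcal D,\ \ 0\le u\le B,\ \ N I(u)\le1,\ \ \|B-u\|_1\le2e\Big\}.\tag{3}$$
The stake is split into a part $u$ that is too faint to detect with $N$ observations and a part $B-u$ that misspecification can cancel. A competitor $d'$ is dangerous only if its entire stake can be split this way, and it then costs $\|u\|_1$.

### 3.2 Choosing the weights for each comparison

Fix $\delta\in(0,1)$ and let
$$L=2v\log(n+1)+K+\log(3/\delta).$$
For multipliers $\lambda_j\in[0,1]$, let $g_\lambda=\lambda_jZ\{d'(X)-d(X)\}$ on $\mathcal X_j$, with $g_\lambda=0$ on $\mathcal X_0$. The sample mean $\mathbb P_ng_\lambda$ compares $d'$ with $d$ under the weights $\lambda_jw^*$. These weights never exceed the importance weights, so $\mathbb Eg_\lambda\le\ell(d)$. We may therefore use whichever weights give the strongest evidence against $d$:
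$$\Gamma(d',d)=\sup_{t>0}\ \ \sup_{0\le\lambda_j\le\min\{1,\,1/(8tr_j)\}}\Big\{\mathbb P_ng_\lambda-16t\,\mathbb P_ng_\lambda^2-\frac{L}{nt}\Big\}.$$
Taking $\lambda=0$ and $t\to\infty$ shows that $\Gamma\ge0$. The proposed rule minimizes the largest net evidence against it:
$$T(d',d)=\Gamma(d',d)-\Gamma(d,d'),\qquad \hat d\in\arg\min_{d\in\mathcal D}\ \max_{d'\in\mathcal D}T(d',d).\tag{4}$$
The extrema exist because $T$ depends on the rules only through their values on the sample.

For fixed $t$, the maximization over $\lambda$ is a separable quadratic problem. Its solution gives weights $\min(w^*,\,c_jw^*/r_j)$ in stratum $j$, where $c_j$ increases with the estimated effect there. By (1), $w^*/r_j$ is the overlap weight up to a bounded factor. Each comparison therefore uses importance weights where the effect is well measured, and overlap weights scaled by effect size elsewhere. Weights of the latter form were suggested by Li, Li and Luedtke (2020).

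### 3.3 Finite-sample properties

All proofs are in the Supplementary Material.

**Theorem 1.** *Let $N=n/(1024L)$. On every instance, with probability at least $1-\delta$,*
$$\operatorname{Reg}(\hat d)\le 2\operatorname{Reg}(d)+2\,\omega_N\{d,\tfrac32\ell(d)\}\qquad\text{for all }d\in\mathcal D .$$

**Theorem 2.** *For every $\tau$, $d\in\mathcal D$, $e\ge0$, $0<N\le n$ and integer $0\le m\le N/84$,*
$$\mathcal R_m(\tau,e)\ge\omega_N(d,e)/16 .$$

The lower bound holds for the given design, class and profile. Together the two theorems yield our main result.

**Corollary 1 (instance optimality).** *Let $m=\lfloor n/(10^5L)\rfloor$. On every instance with misspecification at most $e$, with probability at least $1-\delta$,*
$$\operatorname{Reg}(\hat d)\le32\,\mathcal R_m(\tau,\tfrac32e).$$

One may take $e=\varepsilon$ whenever the class has a best rule. Under correct specification, the comparison is with an oracle that knows the class to be correct.

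Corollary 1 also gives minimax adaptation. Let $\mathcal M$ be any model defined by conditions on the profile, and let $\mathcal M(e)$ be its part with misspecification at most $e$. Write $R_m(\cdot)$ for minimax expected regret with $m$ observations. For instances in $\mathcal M$ we have $\mathcal C(\tau,e)\subset\mathcal M(e)$, and regret is at most 1. Hence
$$\sup_{\mathcal M(e)}\mathbb E\operatorname{Reg}(\hat d)\le32\,R_m\{\mathcal M(3e/2)\}+\delta$$
simultaneously for all $\mathcal M$ and $e$.

The modulus also shows when correct specification helps. Suppose that $\mathcal M$ places no restriction on the profile. Any $u$ feasible in (3) is then feasible with $e=0$ for the effect function equal to $u_j/q_j$ on $E\cap\mathcal X_j$ and zero elsewhere. Theorems 1 and 2 give
$$R_n\{\mathcal M(1)\}\le32R_m\{\mathcal M(0)\}+\delta.$$
Thus correct specification alone saves at most a factor of order $L$ in sample size, however poor the overlap. Larger gains require restrictions on the effect sizes.

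### 3.4 Estimated weights

Suppose that $\hat r$, $\hat\pi$ and $\hat\mu_0$, with $|\hat\mu_0|\le1$, are fitted on independent source and target data, on which we condition. Choose strata with $\Omega(\mathcal X_0)\le1/n$ and $r_j/14\le\hat r\le r_j/7$ on $\mathcal X_j$. Outside $\mathcal X_0$, replace $Z$ by
$$\hat Z=\hat r(X)\{A-\hat\pi(X)\}\{Y-\hat\mu_0(X)\}.$$

**Theorem 3.** *Suppose that the class has a best rule, and that $\hat r/r$, $\hat\pi/\pi$ and $(1-\hat\pi)/(1-\pi)$ are within $\kappa\le1/5$ of 1 outside $\mathcal X_0$. Let $\eta=\int_{\mathcal X\setminus\mathcal X_0}\hat r\,|\hat\pi-\pi|\,|\hat\mu_0-\mu_0|\,dP$. With $m$ as in Corollary 1 and a universal constant $C$, with probability at least $1-\delta$,*
$$\operatorname{Reg}(\hat d)\le C\big\{\mathcal R_{\lfloor m/4\rfloor}(\tau,5\varepsilon+5\eta)+\kappa\varepsilon+\eta\big\}.$$

The error in $\hat r$ is multiplied by the misspecification. In a trial with a correctly specified class, $\hat r$ need not be consistent.

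## 4 Examples

### 4.1 Linear rules under weak overlap

Let $Q$ be uniform on $\{1,\dots,k\}\times[0,1]^2$, with points $(l,x_1,x_2)$. In each of the $k$ groups, a rule treats when $x_2\ge a_l(1-x_1)+b_lx_1$, where $a_l,b_l\in[0,1]$. The VC dimension is at most $2k$. Assume that
$$c_0^{-1}x_1^{-\gamma}\le r\le c_0x_1^{-\gamma}$$
for some $\gamma>1$ and $c_0\ge1$. The importance weights then have infinite variance. Let $\mathcal M$ be defined by the margin condition $Q(|\tau|\le t)\le c_0t^\alpha$ for all $t>0$, where $\alpha>0$ (Mammen and Tsybakov, 1999). Put
$$\rho(s,e)=s^{1/(1+\gamma)}\Big[\max\big\{e^{\alpha/(1+\alpha)},\,s^{\alpha/(2+\alpha)}\big\}\Big]^{\gamma/(1+\gamma)} .$$

**Theorem 4.** *Let $n\ge\max(k,2)$ and $0\le e\le1$. Use dyadic strata with $\mathcal X_0=\{r>2n\}$, and $\delta=1/n$. For constants $c,C>0$ depending only on $(\alpha,\gamma,c_0)$,*
$$c\,\rho(k/n,e)\le R_n\{\mathcal M(e)\}\le\sup_{\mathcal M(e)}\mathbb E\operatorname{Reg}(\hat d)\le C\rho(k\log n/n,\,e).$$

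Misspecification below $(k/n)^{(1+\alpha)/(2+\alpha)}$ does not affect the rate. Above this level, regret grows as a fractional power of $e$ until it reaches $(k/n)^{1/(1+\gamma)}$. The same learner follows the whole curve.

### 4.2 The price of adaptation is linear in the VC dimension

**Theorem 5.** *For all $n\ge v\ge8$ there are a design with $K=1$ and a class of VC dimension at most $v$ with the following property. Every learner using $n$ observations has expected regret at least $1/3$ on some correctly specified instance for which*
$$\mathcal R_m(\tau,0)\le2\exp\{-mv/(4096n)\}\qquad\text{for all }m\le n .$$

Hence no learner satisfies Corollary 1 with $n/m=o(v)$ and a small fixed $\delta$, whatever constants replace $32$ and $3/2$.

### 4.3 Tuning a single weighting is not enough

The usual approach maximizes
$$\widehat{\mathcal V}(d;w)=n^{-1}\sum_iw_i1\{d(X_i)=A_i\}Y_i.$$
Call $w\in\mathbb R^n$ *covariate-based* if it is computed from the design, the treatments, and the source and target covariates. Importance weights, overlap weights, their truncations and kernel balancing weights all qualify.

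**Theorem 6.** *Along an infinite sequence of sample sizes $n$, there are a design, a class and a family of correctly specified instances such that the following hold.*

*(a) On every instance in the family, $\hat d$ with $\delta=1/n$ has regret at most $n^{-3/4}$ with probability at least $1-1/n$.*

*(b) Take any list of at most $\exp(n^{1/16}/400)$ covariate-based weightings. On some instance in the family, with probability tending to one, $\widehat{\mathcal V}(\cdot\,;w)$ has a maximizer with regret at least $n^{-5/8}/100$ for every $w$ in the list.*

Since all candidates fail together, selecting among them with the outcomes does not help. This covers a grid search such as that of Chen et al. (2021). Chen and Feng (2026) give a different limitation of weighting, in which the source labels are reversed. Here the two populations share one outcome model.

## 5 Discussion

The compromise between overlap and importance weights is governed by the modulus (3). It can be attained without estimating the misspecification, provided the weights may change from one comparison to the next.

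The result is statistical. We do not give a fast algorithm for (4), and the constants are not meant for practical use. Theorem 5 shows that the dependence on $v$ is sharp, but we do not know whether the logarithm or the factor $3/2$ is necessary. Extension to more than two treatments is also open.

## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Ben-David, S. and Urner, R. (2014). The sample complexity of agnostic learning under deterministic labels. *COLT*.

Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

Chen, R., Huling, J. D., Chen, G. and Yu, M. (2021). Robust sample weighting to facilitate individualized treatment rule learning for a target population. arXiv:2105.00581.

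Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Girard, S. et al. (2025). Fast best-in-class regret for contextual bandits. arXiv:2510.15483.

Gogolashvili, D. et al. (2023). When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.

Hanneke, S. and Kpotufe, S. (2024). Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Kallus, N. (2018). Balanced policy evaluation and learning. *NeurIPS*.

Kallus, N. (2021). More efficient policy learning via optimal retargeting. *JASA* 116.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

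Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *JASA* 113.

Li, S., Li, X. and Luedtke, A. (2020). Discussion of Kallus (2020) and Mo, Qi, and Liu (2020): new objectives for policy learning. arXiv:2010.04805.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Liu, J., Qin, H., Liu, J., Chou, M. C. and Pang, J.-S. (2026). Offline policy learning with weight clipping and Heaviside composite optimization. arXiv:2601.12117.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS*.

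Sawarni, A., Jin, J., Whitehouse, J. and Syrgkanis, V. (2025). Policy learning with abstention. arXiv:2510.19672.

Swaminathan, A. and Joachims, T. (2015). Counterfactual risk minimization: learning from logged bandit feedback. *ICML*.

Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. *STOC*.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *JASA* 107.

# Supplementary Material

## S1 Technical proofs

### S1.1 Proof of Theorem 1

The proof uses only (2) and $|\tau|\le16$. It rests on two lemmas, which are proved after the main argument. Write $\Delta_j(d,d')=\int_{\mathcal X_j}(d-d')\tau\,dQ$ for $0\le j\le K$. By Lemma 2, the following holds with probability at least $1-\delta$. For every ordered pair $(d,d')$, with $\Delta=\Delta(d,d')$, there is a vector $u$ such that
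$$0\le u\le\Delta^+,\qquad NI(u)\le1,\qquad \|\Delta^+\|_1-\|u\|_1\le\Gamma(d,d')\le\|\Delta^+\|_1.\tag{S1}$$
Work on this event. Fix $d\in\mathcal D$, and put $e=\ell(d)$ and $\omega=\omega_N(d,3e/2)$.

**Step 1. Rules that $d$ does not clearly beat.** Take any $d'$, with $\Delta$ and $u$ as in (S1). Note that $u\le\Delta^+\le B$. On the disagreement set,
$$(d-d')\tau=|\tau|-2(\tau^+-d\tau).$$
Since $\tau^+-d\tau\ge0$ integrates to $e$, we obtain $\mathcal V(d)-\mathcal V(d')\ge\|B\|_1-2e$. Applying (S1) to the reversed pair gives $\Gamma(d',d)\le\|\Delta^-\|_1$. Hence
$$T(d,d')\ge\mathcal V(d)-\mathcal V(d')-\|u\|_1\ge\|B-u\|_1-2e.$$
If $T(d,d')\le e$, then $\|B-u\|_1\le3e$, so $\|u\|_1\le\omega$ by (3). We have shown that
$$T(d,d')\le e\quad\Longrightarrow\quad\mathcal V(d)-\mathcal V(d')\le T(d,d')+\omega.\tag{S2}$$

**Step 2. The evidence against $d$.** Since $(d'-d)\tau\le\tau^+-d\tau$, we have $T(d',d)\le\Gamma(d',d)\le\|\Delta^-\|_1\le e$. If $T(d',d)>0$, then $T(d,d')<0$, and (S2) gives
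$$T(d',d)\le\omega+\mathcal V(d')-\mathcal V(d)\le\omega+\operatorname{Reg}(d).$$
Thus $\max_{d'}T(d',d)\le\min\{e,\ \omega+\operatorname{Reg}(d)\}$.

**Step 3. Conclusion.** By (4), $T(d,\hat d)$ obeys the same bound. So (S2) applies to $d'=\hat d$ and yields $\mathcal V(d)-\mathcal V(\hat d)\le2\omega+\operatorname{Reg}(d)$. Adding $\operatorname{Reg}(d)$ proves the theorem. ∎

**Lemma 1.** *For $d,d'\in\mathcal D$ and $b\in[-1/8,1/8]^K$, let $z=Z\{d(X)-d'(X)\}/r_j$ and $f=b_jz$ on $\mathcal X_j$, with $z=f=0$ on $\mathcal X_0$. With probability at least $1-\delta$, all such $f$ satisfy*
$$\mathbb Ef-64\,\mathbb Ef^2-4L/n\ \le\ \mathbb P_nf-16\,\mathbb P_nf^2-L/n\ \le\ \mathbb Ef.\tag{S3}$$

*Proof.* We first show that each of the bounds
$$(\mathbb P_n-\mathbb E)f\le16\,\mathbb P_nf^2+L/n,\qquad(\mathbb P_n-\mathbb E)f\le16\,\mathbb Ef^2+L/n\tag{S4}$$
holds for all $f$ with probability at least $1-\delta/3$. For the first bound, let $s=-1$ and $\Phi_f=n\{(\mathbb P_n-\mathbb E)f-16\mathbb P_nf^2\}$. For the second, let $s=1$ and $\Phi_f=n\{(\mathbb P_n-\mathbb E)f-16\mathbb Ef^2\}$.

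Put $h=f+8sf^2$, and let $O_i'$ be an independent copy of the sample. In both cases, $\Phi_f$ is the conditional mean, given the data, of
$$\sum_i\{h(O_i)-h(O_i')-8f^2(O_i)-8f^2(O_i')\}.$$
Apply Jensen's inequality, exchange $O_i$ and $O_i'$ according to independent fair signs $\sigma_i$, and use Cauchy–Schwarz. This gives
$$\mathbb E\exp\sup_f\Phi_f\le\mathbb E\exp\sup_f\sum_i\{2\sigma_ih(O_i)-16f^2(O_i)\}.$$

Condition on the data. By Sauer's lemma there are at most $(n+1)^{2v}$ vectors $(z_i)=(z(O_i))$. Fix one. Summing over the observations in stratum $j$, put
$$S=\sum\sigma_iz_i,\qquad S'=\sum\sigma_iz_i^2,\qquad U=\sum z_i^2.$$
Strata with $U=0$ contribute nothing. Let $\beta=8b_j^2$, so that $\beta^2\le b_j^2$. The stratum contributes
$$2b_jS+2s\beta S'-16b_j^2U\le(2b_jS-8b_j^2U)+(2s\beta S'-8\beta^2U)\le\frac{S^2+S'^2}{8U}.$$
Because $|z_i|\le1$, both $S$ and $S'$ are sub-Gaussian with variance proxy $U$. Thus $\mathbb E\exp\{S^2/(4U)\}\le\sqrt2$, and likewise for $S'$. Cauchy–Schwarz within each stratum and independence across strata give
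$$\mathbb E\exp\sup_f\Phi_f\le(n+1)^{2v}2^{K/2}\le\exp(L)\,\delta/3.$$
Markov's inequality proves (S4).

The same argument applies with $z^2$ in place of $z$, and so covers the functions $8f^2=(8b_j^2)z^2$. With probability at least $1-\delta/3$, therefore,
$$8(\mathbb P_n-\mathbb E)f^2\le1024\,\mathbb Ef^4+L/n\le16\,\mathbb Ef^2+L/n.$$
That is, $16\mathbb P_nf^2\le48\mathbb Ef^2+2L/n$. Combining this with the second bound in (S4), applied to $-f$, gives the left side of (S3). The right side is the first bound in (S4). ∎

**Lemma 2.** *On the event of Lemma 1, every ordered pair has a vector $u$ satisfying (S1).*

*Proof.* For the functions $g_\lambda$ that define $\Gamma(d,d')$, (2) gives $\mathbb Eg_\lambda=\sum_{j\ge1}\lambda_j\Delta_j$ and $\mathbb Eg_\lambda^2\le\sum_{j\ge1}\lambda_j^2r_jq_j$. For admissible $(t,\lambda)$, Lemma 1 applies to $f=tg_\lambda$. The right side of (S3) gives $\Gamma(d,d')\le\|\Delta^+\|_1$. The left side gives
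$$\Gamma(d,d')\ge\sum_{j\ge1}\big(\lambda_j\Delta_j-64t\lambda_j^2r_jq_j\big)-\frac{4L}{nt}.\tag{S5}$$

If $NI(\Delta^+)\le1$, take $u=\Delta^+$ and use $\Gamma\ge0$. Otherwise set $u_0=\Delta_0^+$ and $u_j=\min(\Delta_j^+,sr_jq_j)$ for $j\ge1$. By continuity we can choose $s>0$ so that $I(u)=1/N$. Take $t=s/128$ and $\lambda_j=u_j/(sr_jq_j)\le1$. This choice is admissible because $t\lambda_jr_j=u_j/(128q_j)\le1/8$.

For each $j\ge1$, either $\lambda_j=1$ or $u_j=\Delta_j^+$, and $\lambda_j=0$ if $\Delta_j\le0$. Hence $\lambda_j\Delta_j=\Delta_j^+-u_j+\lambda_ju_j$. The right side of (S5) therefore equals
$$\|\Delta^+\|_1-\|u\|_1+\frac{I(u)}{2s}-\frac{512L}{ns}=\|\Delta^+\|_1-\|u\|_1.\qquad∎$$

### S1.2 Proof of Theorem 2 and Corollary 1

Theorem 2 is the case $k=1$ of Lemma 3 below. For Corollary 1, choose rules $d\in\mathcal D$ with $\ell(d)\le e$ and $\operatorname{Reg}(d)\to0$. Then apply Theorems 1 and 2, noting that $84\cdot1024<10^5$.

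**Lemma 3.** *Let $d\in\mathcal D$, and let $E^1,\dots,E^k$ be disjoint sets such that reversing $d$ on any union of them gives a rule in $\mathcal D$. Define $q^l,B^l,I^l$ from $E^l$ as in Section 3.1. Suppose that*
$$0\le u^l\le B^l,\qquad NI^l(u^l)\le1,\qquad\sum_l\|B^l-u^l\|_1\le2e.$$
*If $N\le n$ and $m\le N/84$, then $\mathcal R_m(\tau,e)\ge\sum_l\|u^l\|_1/16$.*

*Proof.* **Step 1. A prior on $\mathcal C(\tau,e)$.** Call each set $F=E^l\cap\mathcal X_j$ of positive $Q$-measure a cell. Let $\theta=u_j^l/q_j^l$ on that cell, and $\theta=|\tau|$ outside all cells.

For each cell, start with the quantile function of $|\tau|$ under $Q(\cdot\mid F)$. Its integral is $B_j^l/q_j^l\ge u_j^l/q_j^l$. By continuity, reversing its sign on a suitable initial interval gives a function $G_F$ on $[0,1)$ with integral $u_j^l/q_j^l$.

Since $Q$ has no atoms, there is a map $\phi_F:F\to[0,1)$ that is uniformly distributed under $Q(\cdot\mid F)$. For a large integer $J$, split $F$ into $J$ subcells according to $\lfloor J\phi_F\rfloor$. Give each subcell an independent uniform variable $U$, and on that subcell put
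$$\xi(x)=G_F\big(\{J\phi_F(x)+U\}\bmod1\big).$$
Outside the cells put $\xi=|\tau|$. For every realization, $|\xi|$ has the same distribution as $|\tau|$ on each cell, and $\int_F\xi^-dQ=(B_j^l-u_j^l)/2$.

For $\nu\in\{0,1\}^k$, let $d_\nu$ reverse $d$ on the sets $E^l$ with $\nu_l=1$, and let $\tau_\nu=(2d_\nu-1)\xi$. Take outcomes in $\{-1,1\}$, with $(\mu_0,\mu_1)=(0,\tau_\nu)$ where $\pi\le1/2$ and $(\mu_0,\mu_1)=(-\tau_\nu,0)$ elsewhere. Then $\ell(d_\nu)=\int\xi^-dQ\le e$. So all these instances belong to $\mathcal C(\tau,e)$.

**Step 2. Averaging over $\xi$.** Any learner satisfies
$$\operatorname{Reg}(\tilde d)\ge\mathcal V(d_\nu)-\mathcal V(\tilde d)=\int\xi\,1\{\tilde d\ne d_\nu\}\,dQ.$$
Represent this integral by an independent point $X_{m+1}\sim Q$. Each subcell has $Q$-measure at most $1/J$, and $P\ll Q$. The probability that two of $X_1,\dots,X_{m+1}$ share a subcell therefore tends to zero as $J\to\infty$.

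Given covariates that share no subcell, the values $\xi(X_i)$ are independent with means $\theta(X_i)$. The likelihood of $Y_i$ is affine in $\xi(X_i)$. Thus the expectation of the integral, averaged over $\xi$, converges to
$$\mathbb E_\nu\int\theta\,1\{\tilde d\ne d_\nu\}\,dQ\ \ge\ \sum_l\mathbb E_\nu\int_{E^l}\theta\,1\{\tilde d\ne d_\nu\}\,dQ,\tag{S6}$$
where $\mathbb E_\nu$ refers to the instance with $\theta$ in place of $\xi$.

**Step 3. Testing.** The case $m=0$ needs no bound on the likelihoods, so let $m\ge1$. Suppose that $\nu$ and $\nu'$ differ only in coordinate $l$. The Hellinger affinity of one observation under the two instances is
$$1-\int_{E^l}\min(\pi,1-\pi)\big(1-\sqrt{1-\theta^2}\big)dP\ge1-2\int_{E^l}\theta^2d\Omega\ge1-\frac2n-40I^l(u^l)\ge1-\frac{42}N,$$
by (1). For $m$ observations the affinity is at least $1/2$. The minimum of the two densities integrates to at least half the squared affinity, hence to at least $1/8$. This also holds when $m=0$.

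For every $\tilde d$, the $l$th integrals in (S6) under $\nu$ and $\nu'$ sum to $\|u^l\|_1$. Their average expectation is therefore at least $\|u^l\|_1/16$. Average over $\nu$ and sum over $l$. ∎

### S1.3 Proof of Theorem 3

The assumptions imply (1) and $|\hat Z|\le2\hat r\le r_j$. Also $\mathbb E\{(A-\hat\pi)^2\mid X\}\le(1+\kappa)^2\pi(1-\pi)$. Hence, for $F\subset\mathcal X_j$,
$$\mathbb E(\hat Z^21_F)\le4(1+\kappa)^3\int_F\hat r\,dQ\le r_jQ(F).$$
Direct calculation gives $\mathbb E(\hat Z1_F)=\int_F\tilde\tau\,dQ$, where $\tilde\tau=a\tau+b$ and
$$a=\frac{\hat r}{r}\,\frac{1-\hat\pi}{1-\pi},\qquad b=\frac{\hat r}r\,\frac{(\pi-\hat\pi)(\mu_0-\hat\mu_0)}{\pi(1-\pi)}.$$
Set $a=1$ and $b=0$ on $\mathcal X_0$. With $\kappa'=2.2\kappa\le1/2$, we have $|a-1|\le\kappa'$, $|b|\le1$ and $\int|b|\,dQ=\eta$. So Theorem 1 applies to $\tilde\tau$. We mark the corresponding quantities by tildes.

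The map $y\mapsto y^+-dy$ is positively homogeneous and 1-Lipschitz. Hence $|\tilde\ell(d)-\ell(d)|\le\kappa'\ell(d)+\eta$ for every $d$. For a best rule $d^\circ$ under $\tau$, this gives
$$\tilde\ell(d^\circ)\le(1+\kappa')\varepsilon+\eta,\qquad\widetilde{\operatorname{Reg}}(d^\circ)\le2\kappa'\varepsilon+2\eta.$$
Put $\tilde\omega=\tilde\omega_N\{d^\circ,3\tilde\ell(d^\circ)/2\}$. Theorem 1 yields $(1-\kappa')\ell(\hat d)\le(1+3\kappa')\varepsilon+4\eta+2\tilde\omega$, and so
$$\operatorname{Reg}(\hat d)\le8\kappa'\varepsilon+8\eta+4\tilde\omega.$$

It remains to bound $\tilde\omega$. Let $\tilde u$ be feasible for it, and put $u=\min(B,2\tilde u)$ and $\eta_j=\int_{\mathcal X_j}|b|\,dQ$. From $B_j\le2(\tilde B_j+\eta_j)$ and $\tilde B_j\le\frac32B_j+\eta_j$, we obtain
$$I(u)\le4/N,\qquad\|B-u\|_1\le2\|\tilde B-\tilde u\|_1+2\eta\le9\varepsilon+8\eta,\qquad\|\tilde u\|_1\le\tfrac32\|u\|_1+\eta.$$
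Hence $\tilde\omega\le\frac32\omega_{N/4}(d^\circ,5\varepsilon+5\eta)+\eta$. Theorem 2 completes the proof. ∎

### S1.4 Proof of Theorem 4

For $0<s\le1$, put
$$M=\max\{e^{\alpha/(1+\alpha)},s^{\alpha/(2+\alpha)}\},\qquad t=(s/M)^{1/(1+\gamma)}.$$
Then $M,t\le1$ and $\rho(s,e)=Mt$.

**Upper bound.** Let $s=1/N=O(k\log n/n)$. The claim is trivial if $s>1$ or if $n$ is below a constant. By Theorem 1, and since $\delta\le\rho(s,e)$, it suffices to show that $\omega_N(d,3e/2)\le CMt$ for all $d$.

Take a feasible $(d',u)$ and let $q=Q(E)$. The density of $x_1$ under $Q$ restricted to $E$ is an average of absolute values of affine functions. All norms on affine functions are equivalent. So this density is at most $Cq$, and its integral over $[1/2,1]$ is at least $cq$.

The margin condition implies $\int_F|\tau|\,dQ\ge cQ(F)^{1+1/\alpha}$ for every set $F$. Consider the strata that meet $\{x_1\ge1/2\}$. They have $j\ge1$ and $r_j\le C$, and their total stake is at least $cq^{1+1/\alpha}$. By Cauchy–Schwarz, their $u_j$ sum to at most $C\sqrt{sq}$. Therefore
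$$cq^{1+1/\alpha}\le3e+C\sqrt{sq},$$
which gives $q\le CM$.

Since $n^{-1/\gamma}\le t$, the stratum $\mathcal X_0$ and all strata meeting $\{x_1\le t\}$ lie in $\{x_1\le Ct\}$. They contribute at most $Cqt$ to $\|u\|_1$. By Cauchy–Schwarz, the other strata contribute at most
$$C\Big(sq\int_t^1x^{-\gamma}dx\Big)^{1/2}\le C(sMt^{1-\gamma})^{1/2}=CMt.$$

**Lower bound.** Let $s=k/n$. We apply Lemma 3 with $n$ observations, using $N=84n$ and strata constructed for sample size $84n$. Let $d$ treat everyone. Let $E^l$ be the part of group $l$ with $x_2<h$, where $h=c_1M$ for a small $c_1\le1$. Set $\tau=1$ on $\{x_1\le t\}$ and $\tau=x_2^{1/\alpha}$ elsewhere. The margin condition holds because $\tau\ge x_2^{1/\alpha}$.

Put $u_j^l=\int_{E^l\cap\mathcal X_j}\psi\,dQ$. Here $\psi=1\{x_1\le t\}$ if $M=e^{\alpha/(1+\alpha)}$, and $\psi=\tau$ otherwise. The sum $\sum_l\|B^l-u^l\|_1$ is at most $h^{1+1/\alpha}\le e$ in the first case and is zero in the second.

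We have $ht^{1+\gamma}=c_1s$, and in the second case $h^{1+2/\alpha}\le c_1s$. So Jensen's inequality and (1) give
$$I^l(u^l)\le\int_{E^l}\psi^2d\Omega\le2c_0c_1s/k\le1/N$$
for small $c_1$. Finally, $\sum_l\|u^l\|_1\ge ht=c_1\rho(s,e)$. ∎

### S1.5 Proof of Theorem 5

In this proof and the next, $\pi=1/2$ and $\zeta=(2A-1)Y$. On every instance, $\mathbb E(\zeta\mid X)=\tau(X)/2$. The instances we construct have $Y\in\{-1,1\}$ and $\mu_a=(a-\frac12)\tau$, so that $(X,\zeta)$ is independent of $A$.

Let $\mathcal X_0$ and $\mathcal X_1$ be disjoint intervals, and let $P$ be uniform on $\mathcal X_1$. Let $Q$ be uniform on each interval, with $Q(\mathcal X_1)=\exp(-v)$. For $a\in\{0,1\}$ and $i\le2^{v-1}$, choose functions $f_{a,i}:\mathcal X_1\to\{-1,1\}$ that are independent under $P$, with means $2^{-a-1}$.

The rule $d_{a,i}$ equals $a$ on $\mathcal X_0$ and $(1+f_{a,i})/2$ on $\mathcal X_1$. There are $2^v$ rules, so the VC dimension is at most $v$. Let $h=\{v/(8n)\}^{1/2}$. Instance $(a,i)$ has $\tau=2a-1$ on $\mathcal X_0$ and $\tau=2^ahf_{a,i}$ on $\mathcal X_1$. It is correctly specified.

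**The oracle.** Every member of $\mathcal C(\tau,0)$ has effect $(2d_{a',i'}-1)|\tau|$ for some $(a',i')$. Its value of $\mathbb E\zeta$ is $2^ah/4$ if $a'=0$ and $2^ah/8$ if $a'=1$. The oracle knows $2^ah$ and can threshold $\mathbb P_m\zeta$ at the midpoint. By Hoeffding's inequality, it misidentifies $a'$ with probability at most $\exp(-mh^2/512)$. Otherwise its regret is at most $\exp(-v)$. This gives the stated bound.

**Any learner.** On every instance $(a,i)$, $\mathbb E\zeta=h/4$. Use as reference the law under which $\zeta$ has mean $h/4$ independently of $X$. The one-observation likelihood ratios of instances $(a,i)$ and $(a,i')$ have inner product
$$1+\frac{4^{a-1}h^2\operatorname{cov}(f_{a,i},f_{a,i'})}{1-h^2/16}.$$
This equals 1 if $i\ne i'$ and is at most $1+2h^2$ otherwise. For each $a$, the uniform mixture over $i$ of the $n$-sample laws therefore has $\chi^2$-divergence at most $2^{1-v}\exp(v/4)\le1/16$ from the reference.

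The two mixtures are thus within $1/4$ in total variation. For any rule, the losses on $\mathcal X_0$ under $a=0$ and $a=1$ sum to $Q(\mathcal X_0)$. The average regret is at least $\frac38Q(\mathcal X_0)\ge1/3$. ∎

### S1.6 Proof of Theorem 6

Let $M$ be a large integer, $n=M^{16}$ and $k=M^{10}$. The covariate space consists of two disjoint intervals $G$ and $H$, on each of which $P$ and $Q$ are uniform, with $P(H)=M^3/n$ and $Q(H)=1/n$. Take $\mathcal X_1=G$ and $\mathcal X_2=H$, and let $r_1\le8$ and $r_2$ be the values of $r$ on them.

Split $G$ and $H$ into $M$ equal parts $G^l$ and $H^l$, and call $G^l\cup H^l$ a block. Split each $G^l$ into $k$ equal pieces and each $H^l$ into $n$ equal pieces. In each block separately, a rule treats nobody, everybody, or one piece of $G^l$ together with one piece of $H^l$. Of any three points in a block, two lie in the same part, and they are either inseparable or treated together only when everybody is. Hence the VC dimension is at most $2M$.

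A block is of type I if $\tau=-1$ on it. It is of type II if $\tau=1$ on $H^l$ and $\tau=1/k$ on $G^l$. The family consists of all assignments of types. The rule $d^\circ$ that treats exactly the type II blocks has $\ell(d^\circ)=0$.

**Part (a).** Here $L=O(M\log M)$. A feasible vector for $\omega_N(d^\circ,0)$ must be $u=B$. If $d'$ disagrees with $d^\circ$ on more than one piece of some $G^l$, it also disagrees on at least half of $H^l$. In that case,
$$NI(B)\ge N\,\Omega(E\cap H)\ge M^2/(8192L)>1$$
for large $M$. So every feasible competitor has $q_1\le1/k$, and
$$\omega_N(d^\circ,0)\le\{8/(kN)\}^{1/2}+1/n=O(M^{-25/2}\log^{1/2}M)=o(n^{-3/4}).$$
Apply Theorem 1.

**Part (b).** With probability tending to one, every $G^l$ contains at most $2M^{15}$ observations, every $H^l$ contains at most $2M^2$, and no piece of $H$ contains two. The first two claims follow from Chernoff's bound. The third fails with probability at most $M^5/n$.

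Condition on such covariates, on the treatments, and on the list of weights. Assign the types independently and uniformly, and fix a candidate $w$. Up to a term free of $d$, the objective is $n^{-1}\sum_iw_i\zeta_id(X_i)$. It is maximized block by block. Say that a block *fails* if the choice made by $d^\circ$ is not its unique maximizer.

Let $\sigma^2=\sum_{X_i\in G^l}w_i^2$. By Cauchy–Schwarz, some piece of $G^l$ has total absolute weight at most $b=\sigma(2M^{15})^{1/2}/k$. There are two cases.

*Case 1: some observation in $H^l$ has $|w_i|>b$.* With probability at least $1/8$, the block is of type I and $w_i\zeta_i>b$. Treating this observation's piece together with the light piece of $G^l$ then beats treating nobody.

*Case 2: there is no such observation.* The total absolute weight in $H^l$ is at most $2M^2b\le\sigma/4$ for large $M$. Under type II, Pinsker's inequality shows that the signs $\zeta_i$ in $G^l$ are within $O(M^{15/2}/k)=o(1)$ of fair signs in total variation. For fair signs, the fourth moment of their weighted sum is at most $3\sigma^4$. The Paley–Zygmund inequality and symmetry then give
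$$\Pr\Big(\sum_{X_i\in G^l}w_i\zeta_i\le-\sigma/2\Big)\ge3/32.$$
On this event, treating nobody is at least as good as treating everybody. It is strictly better unless all weights in the block vanish.

In either case the block fails with probability at least $1/25$ for large $M$, independently of the other blocks. By Chernoff's bound, at least $M/50$ blocks fail, except with probability $\exp(-M/200)$. A wrong choice in one block costs at least $1/(2kM)$. Some maximizer therefore has regret at least $1/(100k)=n^{-5/8}/100$.

A union bound covers all $\exp(M/400)$ candidates. The resulting probability tends to one on average over the types, so it does so for some fixed assignment of types at each $n$. ∎
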